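# Trading computation for accuracy in network neighborhood selection

Claude

*Autonomous unpublished manuscript*

## Summary

Neighborhood smoothing estimates edge probabilities by averaging over nodes whose graphon slices are close. It finds these nodes by comparing rows of the adjacency matrix through one other row at a time, which guarantees neighborhoods of radius $(\log n/n)^{1/4}$. We ask what can be gained by using groups of rows instead. For piecewise $\alpha$-Hölder graphons with $\alpha>1/4$, we show that groups of at most $M$ nodes give all distances between slices to accuracy $\{\log n/(nM)\}^{1/4}$ in time $n^{O(M)}$. The improvement continues down to the minimax rate, which for pieces of fixed length is $(\log n/n^2)^{\alpha/(4\alpha+1)}$. A lower bound for polynomials of degree $M\log n$ matches this trade-off, logarithms included, wherever it improves on a spectral estimator by a power of $n$. For Lipschitz graphons, the smallest attainable neighborhood radius is $n^{-2/5}(\log n)^{1/5}$.

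## 1. Introduction

Many tasks in statistical network analysis, including denoising, link prediction and clustering, begin by deciding which nodes are alike. We study how accurately this can be done from one undirected network, and at what computational cost. The data are a symmetric adjacency matrix $A\in\{0,1\}^{n\times n}$. Given unobserved independent $\xi_i\sim\mathrm{Uniform}[0,1]$, the entries $A_{ij}$ with $i<j$ are independent Bernoulli variables with means $P_{ij}=f(\xi_i,\xi_j)$, where $f$ is the graphon. Two nodes are alike if the distance between their slices,
$$
d(i,i')=\left[\int_0^1\{f(\xi_i,z)-f(\xi_{i'},z)\}^2\,\mathrm dz\right]^{1/2},
$$
is small.

The neighborhood smoothing method of Zhang et al. (2017) gives node $i$ the roughly $(n\log n)^{1/2}$ nodes $i'$ with the smallest values of
$$
\max_{k\ne i,i'}\;n^{-1}\Big|\sum_j (A_{ij}-A_{i'j})A_{kj}\Big|. \tag{1}
$$
For piecewise Lipschitz $f$, their Lemma 2 shows that every selected node lies within distance of order $(\log n/n)^{1/4}$ of $i$. Versions of (1) are used by Eldridge et al. (2016) and Aalipur & Kilby (2026). Issartel (2021) built from it an estimator of $d^2$ whose error is of order $(\log n/n)^{1/2}$ plus a nearest-neighbor distance, and proved this optimal over all graphons. For $d$ itself, that bound again gives $(\log n/n)^{1/4}$ at best. The exponent $1/4$ comes from the noise in the inner product of two single rows. It is therefore natural to replace the single node $k$ in (1) by a group of nodes, and to ask how the accuracy depends on the size of the group.

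Results on estimating $P$ do not answer this question. The minimax rate of Gao et al. (2015), the spectral rates of Chatterjee (2015) and Xu (2018), and the computational lower bounds of Luo & Gao (2024) concern the mean squared error, which allows large errors at a small fraction of nodes. Huang et al. (2026) estimate latent distances, but assume that edge probabilities are a function of those distances.

The closest results concern parametric models. Even et al. (2024) found the separation needed to cluster a high-dimensional isotropic Gaussian mixture, and gave evidence of a computational gap. For clusters of size $m$, their threshold for exact recovery corresponds to our rate $\eta_m$ below. Ding et al. (2024) showed that searching over subsets trades time for signal strength in sparse principal component analysis, with a low-degree lower bound that matches up to logarithmic factors. A smooth graphon has neither separated clusters nor a single spike, and its noise level is unknown and varies between nodes.

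In this paper, we construct a family of distance estimators indexed by the largest group size $M$. The main obstacle is that a node allowed to choose among all groups can find one that fits its own noise. We first let a separate set of nodes choose a short list of groups, through an entropy-regularized linear program, and prove that the list serves every node. The estimator adapts to the unknown smoothness and pieces. We then prove statistical and low-degree lower bounds, and transfer both to neighborhood selection.

## 2. The group estimator and its error rate

### 2.1. Comparing a node with a group

Write
$$
\gamma=\left(\frac{\log n}{n}\right)^{1/2},\qquad \eta_m=\left(\frac{\log n}{nm}\right)^{1/4},\qquad \eta_\infty=0 .
$$
Split the nodes by their labels into five folds whose sizes differ by at most one. To estimate $d(i,i')$, take two folds that together contain $i$ and $i'$, and call their members *targets*. The other three folds are the *columns* $J$, the *donors* $H$ and the *voters* $V$. Ten such arrangements cover all pairs.

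On $\mathbb R^J$ put $\langle x,y\rangle=|J|^{-1}\sum_jx_jy_j$, with norm $\|\cdot\|$. For $k\notin J$, let $X_k$ and $\theta_k$ be the $k$th rows of $A$ and $P$ restricted to $J$, and let $e_k=X_k-\theta_k$ and $\nu_k=\|e_k\|^2$. For weights $w\in\mathbb R^H$, write $X_w=\sum_kw_kX_k$, and define $\theta_w$ and $e_w$ likewise.

We first estimate the donors' noise levels $\nu_k$. As in Bunea et al. (2020), we use two nearby rows. Define $T:\mathbb R^H\to\mathbb R^H$ by
$$
T(x)_k=\min_{l,l'}\left\{\|X_k-(X_l+X_{l'})/2\|^2-(x_l+x_{l'})/4\right\},
$$
where $l,l'$ are distinct members of $H\setminus\{k\}$. Let $\hat\nu$ be the $n$th iterate of $T$ started at zero, so that $|\hat\nu_k|\le2$. The score of $w$ at a voter or target $i$ is
$$
\psi(i,w)=\|X_i-X_w\|^2-\sum_{k\in H}w_k^2\hat\nu_k .
$$

Suppose that $w$ is uniform on $m$ donors chosen without looking at $X_i$, and put $D(i,w)=\|\theta_i-\theta_w\|$. We will show that $\psi(i,w)=\nu_i+D^2+O(\eta_mD+\eta_m^2)$. The unknown $\nu_i$ cancels when two scores are subtracted. It therefore suffices to have a list of polynomially many weight vectors, independent of the targets, that contains a good approximation to each of them.

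### 2.2. Group selection

Fix an integer $q\ge1$, an upper bound on the smoothness to be exploited. For Lipschitz graphons $q=1$ suffices. Let $B=(2q)^{q(q-1)/2}$ and $\mathcal G=n^{-1}\mathbb Z\cap[-B,B]$. Given $M\in[1,\infty]$, let $\mathcal M$ contain those of $1,2,4,\ldots$ that do not exceed $\min(M,n/\log^2n)$.

For $m\in\mathcal M$, a *patch* $b=(S_1,\ldots,S_q)$ is a $q$-tuple of subsets of $H$, each of size $m$. There are at most $n^{qm}$ patches. We write $w\in b$ if $w=m^{-1}\sum_a\lambda_a1_{S_a}$ with all $\lambda_a\in\mathcal G$, and set
$$
\psi(v,b)=\min_{w\in b}\psi(v,w),\qquad D(v,b)=\min_{w\in b}D(v,w).
$$

Let $N=n^2$. Voter $v$ judges a probability distribution $\mu$ on patches by the mean of its scores below their $1/N$ quantile,
$$
Q_v(\mu)=\min\Big\{\sum_bx_b\psi(v,b):\ 0\le x_b\le N\mu_b,\ \sum_bx_b=1\Big\}. \tag{2}
$$
This is a convex function of $\mu$. With $\beta_m=\eta_m^{-2}\log n$, let $\hat\mu$ minimize, to within an additive error of one,
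$$
F(\mu)=\beta_m\sum_{v\in V}Q_v(\mu)+N\sum_b\mu_b\log\mu_b . \tag{3}
$$
The first term is the linear relaxation of a facility location problem. The entropy limits how far a small set of voters can fit $\hat\mu$ to its own noise. This use of randomization is familiar from private optimization (Gupta et al., 2010) and from information bounds on selection bias (Russo & Zou, 2016).

Draw $n^3$ patches independently from $\hat\mu$. Let $\mathcal L_m$ consist of all vectors $\sum_{a=1}^q\lambda_aw_a$ with $\lambda_a\in\mathcal G$ and each $w_a$ in a drawn patch. Its size is polynomial in $n$.

For each target $i$, let $(\hat m_i,\hat w_i)$ minimize $\psi(i,w)+\kappa\eta_m^2$ over $m\in\mathcal M$ and $w\in\mathcal L_m$, where $\kappa$ is a constant. The *group estimator* is
$$
\hat d_M(i,i')=\min\left\{1,\ |\psi(i,\hat w_{i'})-\psi(i,\hat w_i)|^{1/2}\right\}.
$$
The ellipsoid method minimizes (3) to the required accuracy in time polynomial in $n$ and the number of patches. The total time is therefore $n^{O(M)}$.

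### 2.3. Error rates and their optimality

**Definition 1 (Piecewise Hölder graphon family).** Let $\ell_0=\lceil\alpha\rceil-1$. The family $\mathcal F^\alpha_{\delta;L}$ consists of the symmetric $f:[0,1]^2\to[0,1]$ for which $[0,1]$ can be partitioned into intervals of length at least $\delta$, called pieces, with the following property. On each piece and for every $z$, the function $g=f(\cdot,z)$ has $\ell_0$ derivatives, with $|g^{(j)}|\le L$ for $1\le j\le\ell_0$ and $|g^{(\ell_0)}(u)-g^{(\ell_0)}(u')|\le L|u-u'|^{\alpha-\ell_0}$.

For $\alpha=1$ this is the family of Zhang et al. (2017), and we adopt their assumption $\delta/\gamma\to\infty$. Throughout, $\alpha>1/4$ and $L>0$ are fixed, $M$ may depend on $n$, and $n$ is sufficiently large. The positive constants $c$ and $C$ depend only on fixed parameters and may change between occurrences. Define
$$
\varepsilon_n=\max\left\{\Big(\frac{\log n}{n^2}\Big)^{\alpha/(4\alpha+1)},\Big(\frac{\log n}{n^2\delta}\Big)^{1/4}\right\},\qquad
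\sigma_n=\max\left\{n^{-\alpha/(2\alpha+1)},(n\delta)^{-1/2}\right\}.
$$

**Theorem 1.** *There is a constant $\kappa$, depending only on $q$, such that for $1/4<\alpha\le q$ and every $M\in[1,\infty]$,*
$$
\sup_{f\in\mathcal F^\alpha_{\delta;L}}\mathrm{pr}\Big\{\max_{i\ne i'}|\hat d_M(i,i')-d(i,i')|>C\max(\varepsilon_n,\eta_M)\Big\}\le n^{-1}.
$$

For small $M$, spectral projection in the manner of McSherry (2001) can do better, and we record its rate as a benchmark. Let $\Pi$ project onto the right singular vectors of $(A_{kj})_{k\in H,j\in J}$ whose singular values exceed $3n^{1/2}$, and put $\hat d_{\rm sp}(i,i')=\|\Pi(X_i-X_{i'})\|$.

**Proposition 1.** *For every $f\in\mathcal F^\alpha_{\delta;L}$, with probability at least $1-n^{-1}$,*
$$
\max_{i\ne i'}|\hat d_{\rm sp}(i,i')-d(i,i')|\le C\sigma_n .
$$

The second term in $\varepsilon_n$ is the geometric mean of $\gamma$ and $(n\delta)^{-1/2}$. Comparing exponents then gives $\gamma\le\varepsilon_n\le n^{-\zeta}\sigma_n$ for every sufficiently small $\zeta>0$. Fix any such $\zeta$. In time $n^{O(M)}$, the better of the two estimators has error of order at most
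$$
r_n(M)=\max\{\varepsilon_n,\min(\sigma_n,\eta_M)\}.
$$

Polynomials of degree $M\log n$ are a standard proxy for algorithms with this running time (Hopkins, 2018). Our lower bound for them holds at the level
$$
t_n(M)=\begin{cases}r_n(M),& r_n(M)\le n^{-\zeta}\sigma_n,\\ \min\{\sigma_n,\eta_M(\log n)^{-1/2}\},&\text{otherwise.}\end{cases}
$$
Thus $t_n(M)=r_n(M)$ outside the window $n^{-\zeta}\sigma_n<\eta_M<\sigma_n(\log n)^{1/2}$, where the two upper bounds cross. Inside the window, $t_n(M)\ge r_n(M)(\log n)^{-1/2}$. Let $f_0\equiv1/2$, under which all distances vanish.

**Theorem 2.** *For every $M\in[1,\infty]$ there are $f_1\in\mathcal F^\alpha_{\delta;L}$ and an event $\Omega$, determined by the latent positions and of probability $1-o(1)$, such that:*

*(i) under $f_1$, $\max_{i,i'}d(i,i')\ge c\,t_n(M)$ with probability $1-o(1)$;*

*(ii) every polynomial $p$ of degree at most $M\log n$ satisfies*
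$$
\big|E_{f_1}\{p(A)\mid\Omega\}-E_{f_0}p(A)\big|\le \tfrac1{10}\,[\mathrm{var}_{f_0}\{p(A)\}]^{1/2}.
$$

By (i), an estimator with error below $ct_n(M)/2$ distinguishes $f_1$ from $f_0$. When $M=\infty$, part (ii) applies to every indicator function, so the two laws of $A$ are within $1/20+o(1)$ in total variation. Together with Theorem 1, this gives the minimax rate.

**Corollary 1.** *With the infimum taken over all estimators,*
$$
\inf_{\hat d}\sup_{f\in\mathcal F^\alpha_{\delta;L}}E\max_{i\ne i'}|\hat d(i,i')-d(i,i')|\asymp\varepsilon_n .
$$

Table 1 shows the Lipschitz case. The mean squared error for $P$ stops improving at $\alpha=1$ (Gao et al., 2015), but $\varepsilon_n$ keeps improving with $\alpha$. Its square has the exponent $4\alpha/(4\alpha+1)$ found by Bickel & Ritov (1988) for quadratic functionals, although here the design is unobserved. The distances are also easier to estimate than the rows themselves; see Remark 1 in §5.

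**Table 1.** *Uniform error in slice distances for $\alpha=1$ and fixed $\delta$.*

| Method | Time | Error |
|---|---|---|
| Issartel (2021), based on (1) | polynomial | $n^{-1/4}(\log n)^{1/4}$ |
| Spectral projection | polynomial | $n^{-1/3}$ |
| Groups, $M=n^\tau$, $1/3<\tau<3/5$ | $n^{O(M)}$ | $n^{-(1+\tau)/4}(\log n)^{1/4}$ |
| Groups, $M=n^{3/5}(\log n)^{1/5}$ | $n^{O(M)}$ | $n^{-2/5}(\log n)^{1/5}$, minimax |

## 3. Application to neighborhood selection

Selecting neighbors could be easier than estimating distances, since it only requires finding some nodes that are close. We show that it is not. A *selection rule* assigns to each node $i$ a set $\mathcal N_i$ of $s=\lceil(n\log n)^{1/2}\rceil$ other nodes, the size used by Zhang et al. (2017). Its *radius* is $\max_i\max_{i'\in\mathcal N_i}d(i,i')$.

**Theorem 3.** *Let $\alpha\ge1$.*

*(i) There is a rule, computable in time $n^{O(M)}$, whose radius is at most $Cr_n(M)$ with probability at least $1-2/n$ for every $f\in\mathcal F^\alpha_{\delta;L}$.*

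*(ii) Let $f_1$ be the graphon of Theorem 2 for $2n$ nodes. Suppose a rule for $n$ nodes has radius at most $c\,t_{2n}(M)$ with probability at least $1/2$ under $f_1$, where $c$ is sufficiently small. With $O(n^3)$ further operations, it yields a test of $f_0$ against $f_1$ on $2n$ nodes with size $o(1)$ and power at least $1/2-o(1)$.*

*(iii) There is an $f\in\mathcal F^\alpha_{\delta;L}$ under which every rule has radius greater than $c\varepsilon_n$ with probability at least $1/2$.*

Part (iii) holds even for rules that know $f$. For every $\delta$ allowed by Zhang et al. (2017), the optimal radius is at most of order $n^{-3/8}(\log n)^{1/8}$, which improves on the guarantee for (1) by a power of $n$.

## 4. Discussion

Each sixteenfold increase in group size halves the error bound, until the groups are as large as the local geometry of the graphon allows. The gain is expensive: for Lipschitz graphons the group estimator overtakes spectral projection only when $M$ exceeds about $n^{1/3}$. We regard it as a description of what is attainable, and have not studied it numerically.

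Corollary 1 and Theorem 3(iii) apply to all procedures. For finite $M$, Theorem 2 concerns polynomials and is only evidence about general algorithms. We have not closed the gap of at most $(\log n)^{1/2}$ in the crossover window, and we have not treated $\alpha\le1/4$ or sparse networks.

## 5. Proofs

### Proof of Theorem 1

Fix one of the ten arrangements of folds. We use the elementary implication, valid for $x,y,t\ge0$,
$$
|x^2-y^2|\le ty+t^2\quad\Longrightarrow\quad|x-y|\le2t, \tag{4}
$$
which follows by treating $y\ge t$ and $y<t$ separately.

For $i,i'\notin J$, given $\xi_i$ and $\xi_{i'}$, the quantity $\|\theta_i-\theta_{i'}\|^2$ is an average of independent variables in $[0,1]$ with mean $d^2(i,i')$ and variance at most $d^2(i,i')$. By Bernstein's inequality and (4), with probability $1-O(n^{-3})$,
$$
\max_{i,i'\notin J}\big|\,\|\theta_i-\theta_{i'}\|-d(i,i')\big|\le C\gamma . \tag{5}
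$$

For $h\le\delta$, divide each piece into equal *intervals* of length between $h$ and $2h$. Divide each interval $I$ into $2q$ equal *cells*, and let $I_1,\ldots,I_q$ be the odd-numbered cells.

**Lemma 1.** *(a) If $nh/\log n\to\infty$, then with probability $1-O(n^{-3})$ every cell contains at least $nh/(24q)$ latent positions from each fold.*

*(b) For any $u\in I$ and nonempty finite sets $Z_a\subset I_a$, there are $\lambda_1,\ldots,\lambda_q\in\mathcal G$ such that*
$$
\sup_z\Big|f(u,z)-\sum_a\frac{\lambda_a}{|Z_a|}\sum_{x\in Z_a}f(x,z)\Big|\le C(h^\alpha+n^{-1}).
$$

*Proof.* Each count in (a) is binomial with mean at least $nh/(12q)$, so the Chernoff bound and a union bound apply.

For (b), rescale $I$ to $[0,1]$ and solve
$$
\sum_a\frac{\lambda_a}{|Z_a|}\sum_{x\in Z_a}x^j=u^j\qquad(j=0,\ldots,q-1).
$$
By multilinearity, the determinant of this system is an average of Vandermonde determinants $\prod_{a<a'}(x_{a'}-x_a)$, each at least $1/B$. The numerators in Cramer's rule are averages of Vandermonde determinants of points in $[0,1]$, so they are at most one in absolute value. Hence $|\lambda_a|\le B$.

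These coefficients reproduce the Taylor polynomial of $f(\cdot,z)$ of degree $\ell_0\le q-1$, whose remainder on $I$ is at most $L(2h)^\alpha$. Rounding them to $\mathcal G$ costs at most $q/n$. ∎

We apply Lemma 1(a) at two scales. At the scale $n^{-1}\log^2n$ it shows, because $\alpha>1/4$, that each donor $k$ has two other donors $l$ with $\|\theta_k-\theta_l\|^2\le\gamma$. The second scale is
$$
h=\min\{\delta,(n^{-2}\log n)^{1/(4\alpha+1)}\},
$$
for which $n^c\le nh\le n^{1-c}$. Let $m^*$ be the largest element of $\mathcal M$ not exceeding $nh/(24q)$. With $\rho=\max(\varepsilon_n,\eta_M)$, we have
$$
h^\alpha+n^{-1}+\eta_{m^*}\le C\rho . \tag{6}
$$

From now on we condition on latent positions for which these two events and (5) hold. The entries of the vectors $e_k$, $k\notin J$, are then independent and centered.

Let $\mathcal W_m$ consist of all $\sum_{a=1}^q\lambda_aw_a$ with $\lambda_a\in\mathcal G$ and each $w_a$ in some patch. It contains $\mathcal L_m$ and every vector belonging to a patch. We have $\log|\mathcal W_m|\le Cm\log n$, and each $w\in\mathcal W_m$ satisfies $\sum_k|w_k|\le C$ and $\sum_kw_k^2\le C/m$. In particular, $|\psi(i,w)|\le C$. For $m\in\mathcal M$ we also have $\gamma\le\eta_m\le m^{-1/2}$. Put $\bar\psi(i,\cdot)=\psi(i,\cdot)-\nu_i$.

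**Lemma 2.** *With probability $1-O(n^{-3})$, the donors' rows have the following property. For every $m\in\mathcal M$, every $w\in\mathcal W_m$ and every voter or target $i$, writing $D=D(i,w)$,*
$$
\mathrm{pr}\big\{|\bar\psi(i,w)-D^2|>C_K(\eta_mD+\eta_m^2)\big\}\le n^{-K}, \tag{7}
$$
$$
E\exp\big[\beta_m\{D^2/2-\bar\psi(i,w)\}\big]\le n^{C}. \tag{8}
$$
*Here $K>0$ is any fixed number, the probability and expectation are over $e_i$ alone, and the constants depend only on $q$ and $K$.*

*Proof.* For distinct donors $k,l,l'$, the quantity $\|X_k-(X_l+X_{l'})/2\|^2-(\nu_l+\nu_{l'})/4$ equals
$$
\nu_k+\|\theta_k-(\theta_l+\theta_{l'})/2\|^2
$$
plus an average over $J$ of independent, bounded, centered cross terms. By Hoeffding's inequality, with probability $1-O(n^{-3})$ all these averages, and all the differences $\nu_k-E\nu_k$, are at most $C\gamma$ in absolute value. The displayed squared norm is nonnegative, and it is at most $\gamma$ for some $l,l'$. Thus $\max_k|T(\nu)_k-\nu_k|\le C\gamma$. Since $T$ contracts the maximum norm by the factor $1/2$, it follows that
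$$
\max_{k\in H}|\hat\nu_k-E\nu_k|\le C\gamma .
$$

The coordinates of $e_w$ are independent and sub-Gaussian with variance proxy $C/m$, and $E\|e_w\|^2=\sum_kw_k^2E\nu_k$. By the sub-Gaussian tail bound and Bernstein's inequality, with probability at least $1-4e^{-x}$,
$$
|\langle\theta_i-\theta_w,e_w\rangle|\le CD\Big(\frac{x}{nm}\Big)^{1/2},\qquad
\big|\|e_w\|^2-E\|e_w\|^2\big|\le\frac Cm\Big\{\Big(\frac xn\Big)^{1/2}+\frac xn\Big\}.
$$
Take $x=Cm\log n$ and a union bound over $m$, $w$ and $i$. The right-hand sides become at most $C\gamma D$ and $C\eta_m^2$. With $R=\|\theta_i-X_w\|^2-\sum_kw_k^2\hat\nu_k$, we obtain
$$
|R-D^2|\le C(\eta_mD+\eta_m^2),\qquad\|\theta_i-X_w\|^2\le C(D^2+m^{-1}).
$$

Now fix donors' rows satisfying these bounds. We have $\bar\psi(i,w)=R+Z$, where $Z=2\langle e_i,\theta_i-X_w\rangle$. Hoeffding's lemma gives, for all real $y$,
$$
E\exp(yZ)\le\exp\{Cy^2(D^2+m^{-1})/n\}.
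$$
Hence $|Z|\le C_K\gamma(D+m^{-1/2})$ with probability at least $1-n^{-K}$. Since $\gamma m^{-1/2}=\eta_m^2$, this proves (7).

Because $R\ge3D^2/4-C\eta_m^2$, the logarithm of the left side of (8) is at most
$$
-\beta_mD^2/4+C\beta_m\eta_m^2+C\beta_m^2D^2/n+C\beta_m^2/(nm).
$$
Here $\beta_m\eta_m^2=\beta_m^2/(nm)=\log n$ and $\beta_m/n\le(\log n)^{-1/2}$. This proves (8). ∎

We condition also on donors' rows as in Lemma 2. The next lemma is the main step. Although (3) sums over all voters, its minimizer serves any fixed set of $m$ voters that share a good patch.

**Lemma 3.** *Fix $m\in\mathcal M$, a set $U\subset V$ of size $m$, and a patch $b^*$ with $D(v,b^*)\le r$ for all $v\in U$. With probability $1-O(n^{-5})$, some $v\in U$ and some drawn patch $b$ satisfy $D(v,b)\le C(r+\eta_m)$.*

*Proof.* Write $\beta=\beta_m$ and $\eta=\eta_m$. Let $F_0$ be (3) with the voters in $U$ omitted, and let $\mu^0$ be its unique minimizer. Then $\mu^0$ is independent of $(e_v)_{v\in U}$. It has full support, because $x\log x$ has slope $-\infty$ at zero.

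Let $\Phi$ be the first term of $F_0$. Convexity of $\Phi$ and optimality of $\mu^0$ along the segment towards any $\mu$ give
$$
\Phi(\mu)-\Phi(\mu^0)+N\sum_b(\mu_b-\mu^0_b)\log\mu_b^0\ge0 .
$$
Taking $\mu=\hat\mu$ and rearranging,
$$
F_0(\hat\mu)\ge F_0(\mu^0)+N\,\mathrm{KL},\qquad \mathrm{KL}=\sum_b\hat\mu_b\log(\hat\mu_b/\mu_b^0). \tag{9}
$$

Let $\mu'$ be the mixture of $\mu^0$ and the point mass at $b^*$, with weight $1/N$ on the latter. The values of $F_0$ lie in an interval of length at most $C\beta n+Nqm\log n$, and $\beta n\le N$. By convexity,
$$
F_0(\mu')\le F_0(\mu^0)+Cm\log n .
$$
The point mass at $b^*$ is feasible in (2) for $\mu'$, so $Q_v(\mu')\le\psi(v,b^*)$. By (7), with probability $1-O(n^{-5})$ we have $\bar\psi(v,b^*)\le C(r^2+\eta^2)$ for all $v\in U$.

Let $(x_{vb})_b$ attain $Q_v(\hat\mu)$. Combining these bounds with (9), $F(\hat\mu)\le F(\mu')+1$ and $\log n=\beta\eta^2$ yields
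$$
N\,\mathrm{KL}+\beta\sum_{v\in U}\sum_bx_{vb}\bar\psi(v,b)\le C\beta m(r^2+\eta^2). \tag{10}
$$

We next show that the scores in (10) can be misleadingly small only at a cost in $\mathrm{KL}$. Define
$$
G(v,b)=\max\big[0,\ \beta\{D^2(v,b)/2-\bar\psi(v,b)\}-C_0\log n\big].
$$
The vector $w\in b$ attaining $\psi(v,b)$ has $D(v,w)\ge D(v,b)$, and $b$ contains at most $|\mathcal G|^q$ vectors. Summing (8) over them shows that $E\exp G(v,b)\le1+n^{-10}$ if the constant $C_0$ is large enough. Put
$$
\Lambda=\log\sum_b\mu^0_b\exp\Big\{\sum_{v\in U}G(v,b)\Big\}\ge0 .
$$
The rows in $U$ are independent of each other and of $\mu^0$, so Jensen's inequality gives $E\Lambda\le mn^{-10}$. By Markov's inequality, $N\Lambda\le1$ with probability at least $1-n^{-7}$.

Since $x_{vb}\le N\hat\mu_b$ and $G\ge0$, the variational inequality for relative entropy gives
$$
\sum_{v\in U}\sum_bx_{vb}G(v,b)\le N\sum_b\hat\mu_b\sum_{v\in U}G(v,b)\le N\,\mathrm{KL}+N\Lambda .
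$$
Therefore
$$
\beta\sum_{v\in U}\sum_bx_{vb}\{D^2(v,b)/2-\bar\psi(v,b)\}\le C_0m\log n+N\,\mathrm{KL}+1. \tag{11}
$$

On adding (10) and (11), both the scores and $\mathrm{KL}$ cancel, leaving
$$
\sum_{v\in U}\sum_bx_{vb}D^2(v,b)\le Cm(r^2+\eta^2).
$$
By Markov's inequality, for some $v\in U$ the patches with $D^2(v,b)\le2C(r^2+\eta^2)$ have mass at least $1/2$ under $(x_{vb})_b$. They therefore have mass at least $1/(2N)$ under $\hat\mu$, and the $n^3$ draws miss them all with probability at most $e^{-n/2}$. ∎

We now show that $\mathcal L_{m^*}$ approximates every target. For each interval $I$ at scale $h$, let $S_a$ and $U_a$ be the first $m^*$ donors and the first $m^*$ voters with positions in $I_a$. By Lemma 1(b) and (6), the patch $b^*=(S_1,\ldots,S_q)$ satisfies $D(v,b^*)\le C\rho$ whenever $\xi_v\in I$.

Apply Lemma 3 to each of the at most $qn$ sets $U_a$. With probability $1-O(n^{-4})$, for every $I$ and $a$ there are $v_a\in U_a$ and a vector $w_a$ in a drawn patch with $D(v_a,w_a)\le C\rho$. For a target with $\xi_i\in I$, Lemma 1(b) with $Z_a=\{\xi_{v_a}\}$ gives $\lambda_a\in\mathcal G$ such that $\|\theta_i-\sum_a\lambda_a\theta_{v_a}\|\le C\rho$. Taking $w=\sum_a\lambda_aw_a$, we conclude that
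$$
\min_{w\in\mathcal L_{m^*}}D(i,w)\le C\rho\qquad\text{for every target } i. \tag{12}
$$

The lists have polynomial size and are independent of the targets' rows. By (7), there is a $C_1$ depending only on $q$ such that, with probability $1-O(n^{-3})$,
$$
|\bar\psi(i,w)-D^2(i,w)|\le C_1\{\eta_mD(i,w)+\eta_m^2\} \tag{13}
$$
for all targets $i$, all $m\in\mathcal M$ and all $w\in\mathcal L_m$. With $\kappa=C_1^2/2+C_1+1$, this implies
$$
D^2(i,w)/2+\eta_m^2\le\bar\psi(i,w)+\kappa\eta_m^2\le C\{D^2(i,w)+\eta_m^2\}.
$$
By (6) and (12), every target therefore has $D(i,\hat w_i)+\eta_{\hat m_i}\le C\rho$.

Finally, let $D'=D(i,\hat w_{i'})$. By the triangle inequality and (5), $|D'-d(i,i')|\le C\rho$. By (13),
$$
\big|\psi(i,\hat w_{i'})-\psi(i,\hat w_i)-D'^2\big|\le C(\rho D'+\rho^2).
$$
Now (4) gives $|\hat d_M(i,i')-d(i,i')|\le C\rho$, since truncation at one cannot increase the error. The failure probabilities over the ten arrangements sum to $O(n^{-3})$. ∎

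### Proof of Proposition 1

Apply Lemma 1 with $q=\lceil\alpha\rceil$ and $h=\min\{\delta,n^{-1/(2\alpha+1)}\}$, taking $Z_a$ to be all the donors' positions in $I_a$. Here $h^\alpha+(nh)^{-1/2}\le2\sigma_n$. For every $k\notin J$ we obtain weights $w$ with $D(k,w)\le Ch^\alpha$ and $\sum_lw_l^2\le C/(nh)$. The corresponding vectors $\theta_w$ all lie in one space of dimension at most $q/h$.

The matrix $\Theta=(P_{kj})_{k\in H,j\in J}$ is thus within squared Frobenius distance $Cn^2h^{2\alpha}$ of a matrix of rank at most $q/h$. Hence at most $q/h+Cnh^{2\alpha}\le Cn\sigma_n^2$ of its singular values exceed $n^{1/2}$.

Hoeffding's inequality over $1/4$-nets of the two unit spheres shows that the donors' noise matrix has operator norm at most $2n^{1/2}$, except with probability at most $9^{n/2}e^{-2n}$. On this event, Weyl's inequality gives $\operatorname{rank}\Pi\le Cn\sigma_n^2$, and $\Theta(\mathrm{Id}-\Pi)$ has operator norm at most $5n^{1/2}$. For every target it follows that
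$$
\|\theta_i-\Pi\theta_i\|\le Ch^\alpha+C(nh)^{-1/2}\le C\sigma_n .
$$

Since $e_i$ is independent of $\Pi$, a net of the unit sphere in the range of $\Pi$ gives $\|\Pi e_i\|^2\le C(\operatorname{rank}\Pi+\log n)/n\le C\sigma_n^2$ for all targets, with probability $1-O(n^{-3})$. The triangle inequality and (5) complete the proof. ∎

### Proof of Theorem 2

The construction is a graphon version of the sparse spike studied by Berthet & Rigollet (2013) and Ding et al. (2024). Put
$$
t=t_n(M),\qquad h=\min(\delta,t^{1/\alpha}),\qquad k=nh,\qquad \omega=c_0t,
$$
where $c_0>0$ is a small constant. Then $h\to0$ and $k\to\infty$. Since $t\le\sigma_n$, the definitions of $\sigma_n$ and $\varepsilon_n$ give
$$
kt^2\le(t/\sigma_n)^2,\qquad\text{and}\qquad nkt^4=\log n\ \text{ if }t=\varepsilon_n. \tag{14}
$$

Let $\varphi$ be infinitely differentiable and supported in $(0,1)$, with $\varphi(1-u)=-\varphi(u)$ and $\max|\varphi|=1$. Set $b(u)=\varphi(2u-1)$. If $h<\delta$, set $a(u)=\varphi\{u/(2h)\}$. If $h=\delta$, set $a=1_{[0,h)}-1_{[h,2h)}$. For small $c_0$, in both cases
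$$
f_1(u,z)=\tfrac12+\tfrac12\omega\{a(u)b(z)+b(u)a(z)\}
$$
belongs to $\mathcal F^\alpha_{\delta;L}$.

Write $a_i=a(\xi_i)$ and $b_i=b(\xi_i)$. These variables are symmetric and bounded by one, and $a_ib_i=0$. Since $a$ and $b$ have disjoint supports,
$$
d(i,i')\ge\tfrac12\omega\|b\|_{L_2}|a_i-a_{i'}|. \tag{15}
$$
With probability $1-o(1)$, some node has $a_i\ge3/4$ and another has $a_{i'}=0$. This proves (i).

Let $\Omega$ be the event that at most $4k$ positions lie in $[0,2h)$. Its probability tends to one. Under $f_0$, the products of $Y_{ij}=2A_{ij}-1$ over sets of pairs form an orthonormal basis. Under $f_1$,
$$
E(Y_{ij}\mid\xi)=\Delta_{ij}=\omega(a_ib_j+b_ia_j).
$$
Let $V_\ell$ be the sum of $\{E(\prod_{e\in S}\Delta_e\mid\Omega)\}^2$ over all sets $S$ of $\ell$ pairs. By the Cauchy–Schwarz inequality, (ii) follows if $\sum_{1\le\ell\le M\log n}V_\ell\le1/100$.

Let primes denote an independent copy of the positions, and put
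$$
\Gamma=\sum_{i<j}\Delta_{ij}\Delta'_{ij}
=\omega^2\Big\{\Big(\sum_ia_ia_i'\Big)\Big(\sum_ib_ib_i'\Big)+\Big(\sum_ia_ib_i'\Big)\Big(\sum_ib_ia_i'\Big)\Big\}.
$$
When $E(\Gamma^\ell\mid\Omega\cap\Omega')$ is expanded, each ordered $\ell$-tuple of pairs contributes a square. Hence
$$
V_\ell\le4E(|\Gamma|^\ell1_{\Omega\cap\Omega'})/\ell!\,.
$$

We bound the $L_{2\ell}$ norms of the four sums, each multiplied by $1_{\Omega\cap\Omega'}$. The sub-Gaussian moment bound gives $C(n\ell)^{1/2}$ for $\sum_ib_ib_i'$. Given positions satisfying $\Omega$, the sum $\sum_ia_ib_i'$ has at most $4k$ nonzero terms, which are independent, bounded and centered. Its norm is therefore at most $C(k\ell)^{1/2}$, and the same holds for $\sum_ib_ia'_i$.

The remaining sum $W=\sum_ia_ia_i'$ satisfies $|W|\le4k$ on $\Omega$. For a second bound, let $y=(n\ell)^{1/2}/k$ and $x=\log(1+y)$, so that $\cosh x-1\le y^2/2$. Each term of $W$ is symmetric and is nonzero with probability at most $4h^2$. Thus
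$$
E\cosh(xW)\le\exp(2nh^2y^2)=e^{2\ell},\qquad EW^{2\ell}\le(2\ell)!\,x^{-2\ell}e^{2\ell},
$$
and the norm of $W$ is at most $C\min(k,\ell/x)$.

Hölder's inequality and $\ell!\ge(\ell/e)^\ell$ now give
$$
V_\ell\le4(Cc_0^2t^2\chi_\ell)^\ell,\qquad
\chi_\ell=k+k\min\Big\{\Big(\frac n\ell\Big)^{1/2},\frac{y}{\log(1+y)}\Big\}.
$$
It remains to show that $t^2\chi_\ell\le C$ for $1\le\ell\le M\log n$. A small $c_0$ then makes the geometric series less than $1/100$.

If $t=\min\{\sigma_n,\eta_M(\log n)^{-1/2}\}$, we use $y/\log(1+y)\le1+y$ and (14) to obtain
$$
t^2\chi_\ell\le2kt^2+t^2(n\ell)^{1/2}\le3 .
$$

Otherwise $t=\max(\varepsilon_n,\eta_M)\le n^{-\zeta}\sigma_n$, and $kt^2\le n^{-2\zeta}$ by (14). The function $y/\log(1+y)$ is increasing, so it is at most $\max(y,n^\zeta)/(\zeta\log n)$. Therefore
$$
t^2\chi_\ell\le1+\frac{1+t^2(n\ell)^{1/2}}{\zeta\log n}.
$$
If $t=\eta_M$, then $t^2(n\ell)^{1/2}\le\log n$ for all $\ell\le M\log n$. If $t=\varepsilon_n$, the same inequality holds for $\ell\le k\log n$ by (14). For $\ell>k\log n$, (14) instead gives $t^2k(n/\ell)^{1/2}\le1$, so that $t^2\chi_\ell\le2$. ∎

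*Remark 1.* The same graphon with $t=\sigma_n$ shows that the rows of $P$ cannot be estimated uniformly at a rate faster than $\sigma_n$. Replacing $\xi_j\in(1/2,1)$ by $3/2-\xi_j$ changes $P_{ij}$ by $\omega|a_ib_j|$. On $\Omega$, it changes the conditional law of $A$ by at most $Ck\omega^2\le Cc_0^2$ in Kullback–Leibler divergence. The two-point bound therefore gives a Bayes risk of at least $c\omega^2a_i^2b_j^2$ for $P_{ij}$. Averaging over $j$, for the first node with $a_i\ge3/4$, gives a mean squared row error of at least $c\sigma_n^2$.

### Proof of Theorem 3

For (i), Lemma 1(a) with $h=48q\gamma$ shows that, with probability $1-O(n^{-3})$, every node has $s$ other nodes within distance $C\gamma$. Select the $s$ nodes with the smallest estimated distances, using whichever of $\hat d_M$ and $\hat d_{\rm sp}$ has the smaller error bound. The radius is at most $C\gamma$ plus twice the largest estimation error, and hence at most $Cr_n(M)$.

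For (ii), use the notation of the preceding proof for a network on $2n$ nodes. Apply the rule to the subnetwork on the first $n$ nodes, and compute
$$
T_i=\sum_{j=n+1}^{2n}\Big(s^{-1}\sum_{i'\in\mathcal N_i}Y_{i'j}\Big)^2\qquad(i=1,\ldots,n).
$$
Given that subnetwork and its latent positions, the $n$ summands are independent and identically distributed.

Under $f_0$, the summands have mean $1/s$ and sub-exponential norm at most $C/s$. Since $s\ge(n\log n)^{1/2}$, Bernstein's inequality gives an absolute constant $C_2$ such that $\max_iT_i\le n/s+C_2$ with probability $1-o(1)$. We reject when this inequality fails.

Under $f_1$, suppose that the radius is at most $\omega\|b\|_{L_2}/8$ and that some $i\le n$ has $a_i\ge3/4$. For small $c$, this event has probability at least $1/2-o(1)$. By (15), every $i'\in\mathcal N_i$ then has $a_{i'}\ge1/2$, and hence $b_{i'}=0$. For distinct $i',i''\in\mathcal N_i$ and $j>n$, the conditional mean of $Y_{i'j}Y_{i''j}$ is thus at least $\omega^2\|b\|_{L_2}^2/4$. Conditionally,
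$$
E(T_i)\ge n/s+n\omega^2\|b\|_{L_2}^2/8,\qquad \mathrm{var}(T_i)\le Cn(s^{-2}+\omega^4).
$$
The variance bound holds because, given $\xi_j$, the inner average has mean at most $\omega$ in absolute value and is sub-Gaussian with variance proxy $1/s$. Since $n\omega^2\to\infty$, Chebyshev's inequality shows that the test rejects with conditional probability $1-o(1)$.

For (iii), take $M=\infty$, so that $t_{2n}(M)\asymp\varepsilon_n$. By Theorem 2, the laws under $f_0$ and $f_1$ are within $1/20+o(1)$ in total variation, so the test in (ii) cannot exist. ∎

## References

Aalipur, B. & Kilby, R. (2026). Leave-one-out neighborhood smoothing for graphons: Berry–Esseen bounds and edge-wise confidence intervals. arXiv:2602.02319.

Berthet, Q. & Rigollet, P. (2013). Optimal detection of sparse principal components in high dimension. *The Annals of Statistics* **41**, 1780–1815.

Bickel, P. J. & Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A* **50**, 381–393.

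Bunea, F., Giraud, C., Luo, X., Royer, M. & Verzelen, N. (2020). Model assisted variable clustering: minimax-optimal recovery and algorithms. *The Annals of Statistics* **48**, 111–137.

Chatterjee, S. (2015). Matrix estimation by universal singular value thresholding. *The Annals of Statistics* **43**, 177–214.

Ding, Y., Kunisky, D., Wein, A. S. & Bandeira, A. S. (2024). Subexponential-time algorithms for sparse PCA. *Foundations of Computational Mathematics* **24**. arXiv:1907.11635.

Eldridge, J., Belkin, M. & Wang, Y. (2016). Graphons, mergeons, and so on! *Advances in Neural Information Processing Systems* **29**. arXiv:1607.01718.

Even, B., Giraud, C. & Verzelen, N. (2024). Computation-information gap in high-dimensional clustering. arXiv:2402.18378.

Gao, C., Lu, Y. & Zhou, H. H. (2015). Rate-optimal graphon estimation. *The Annals of Statistics* **43**, 2624–2652.

Gupta, A., Ligett, K., McSherry, F., Roth, A. & Talwar, K. (2010). Differentially private combinatorial optimization. In *Proceedings of the 21st ACM-SIAM Symposium on Discrete Algorithms*.

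Hopkins, S. B. (2018). *Statistical Inference and the Sum of Squares Method*. PhD thesis, Cornell University.

Huang, H., Jiradilok, P. & Mossel, E. (2026). Denoising distances beyond the volumetric barrier. arXiv:2604.00432.

Issartel, Y. (2021). On the estimation of network complexity: dimension of graphons. *Journal of Machine Learning Research* **22**. arXiv:1909.02900.

Luo, Y. & Gao, C. (2024). Computational lower bounds for graphon estimation via low-degree polynomials. *The Annals of Statistics* **52**. arXiv:2308.15728.

McSherry, F. (2001). Spectral partitioning of random graphs. In *Proceedings of the 42nd IEEE Symposium on Foundations of Computer Science*.

Russo, D. & Zou, J. (2016). Controlling bias in adaptive data analysis using information theory. In *Proceedings of the 19th International Conference on Artificial Intelligence and Statistics*.

Xu, J. (2018). Rates of convergence of spectral methods for graphon estimation. In *Proceedings of the 35th International Conference on Machine Learning*.

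Zhang, Y., Levina, E. & Zhu, J. (2017). Estimating network edge probabilities by neighbourhood smoothing. *Biometrika* **104**, 771–783. arXiv:1509.08588.
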